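\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\Att}{\mathbb A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{\bf Exact Controllability without Boundary Control for Stochastic First-Order Hyperbolic Systems:\\ Examples and Obstructions}
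\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic first-order symmetric hyperbolic systems with zero incoming boundary data. The only input is a control in the diffusion term, which may also enter the drift through a matrix $B_3$. Li, L\"u, Wang and Yang proved that such a system is never exactly controllable if $B_3=0$ and the drift coefficient $B_1$ is deterministic, and asked whether these two hypotheses can be removed. We show that both can be removed if there is an incoming direction somewhere on the boundary. Under the geometric condition of those authors, even approximate controllability fails. In the absence of incoming directions, neither hypothesis can be removed. We construct exactly controllable systems with $B_1=0$ in every dimension, and one with $B_3=0$ and random $B_1$ in a planar annulus. No example with $B_3=0$ exists in dimension one. For diagonal systems with an outgoing direction at every boundary point, we determine the largest attainable set that lower-order coefficients can produce after a sharp geometric time, provided this time is finite. This set contains every target that is square integrable against the inverse distance to the boundary, and the power of the distance is optimal when there is an incoming direction.
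\end{abstract}

\section{Introduction and main results}\label{S1}

Flows in channels, in pipes and on roads are modelled by first-order hyperbolic systems, and they are usually steered by prescribing the waves that enter through the boundary. If the system is driven by a Brownian motion and the target is random, a control in the diffusion term is needed as well. This combination of controls was used by L\"u \cite{Lu14} for transport equations, by Li, L\"u, Wang and Yang \cite{LLWY} for multi-dimensional symmetric hyperbolic systems, and by Sun, Wang and Yu \cite{SWY} for Maxwell's equations; see also \cite{LZ21}. The recent lifting method of L\"u and Wang \cite{LW2} likewise uses a drift control separate from the diffusion control.

Each of \cite{Lu14,LLWY,SWY} contains a theorem saying that the boundary control cannot be dropped. In this paper we examine how far the theorem of this kind in \cite{LLWY} can be extended. We begin with the notation.

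Let $W$ be a one-dimensional Brownian motion on $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. The subscript $\mathbb F$ indicates progressively measurable processes. Let $G\subset\R^n$ be a bounded domain with $C^2$ boundary $\Gamma$ and outward unit normal $\nu$. Let $\varrho$ be the signed distance to $\Gamma$, positive in $G$. Put
\[
Q_T=(0,T)\times G,\quad H=L^2(G;\R^N),\quad \cX_T=L^2_{\cF_T}(\Omega;H),\quad \|Z\|_T^2=\E\int_0^T\|Z\|^2dt,
\]
where $\|\cdot\|$ is the $L^2$ norm in space. Functions on $G$ are extended by zero when needed.

Let $A_1,\dots,A_n\in C^1(\overline G;\R^{N\times N})$ be symmetric, and set $A(x,\xi)=\sum_i\xi_iA_i(x)$. For $x\in\Gamma$, let $n_+(x)$ and $n_-(x)$ be the numbers of positive and negative eigenvalues of $A(x,\nu(x))$, and let $P_\pm(x)$ be the corresponding spectral projections. Thus $n_+$ counts the outgoing directions and $n_-$ the incoming ones. The system of \cite{LLWY}, with its boundary control set to zero, is
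\begin{equation}\label{sys}
\begin{cases}
dy+\sum_{i=1}^nA_iy_{x_i}\,dt=(B_1y+B_3v)\,dt+(B_2y+v)\,dW(t)&\text{in }Q_T,\\
P_-y=0&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
Here $y_0\in H$, and $v\in L^2_{\mathbb F}(0,T;H)$ is the control. By \emph{coefficients} we always mean matrices $B_1,B_2,B_3\in L^\infty_{\mathbb F}(0,T;L^\infty(G;\R^{N\times N}))$.

Solutions are mild solutions for the $C_0$-semigroup $S(t)$ generated by $\cA=-\sum_iA_i\partial_{x_i}$ with the above boundary condition, as in \cite[Section 3]{LLWY}. Traces are delicate where the rank of $A(x,\nu)$ changes, so we list the only two properties of this semigroup that will be used.
\begin{itemize}
\item[(S1)] If $\varphi\in C^1(\overline G;\R^N)$ and $P_+\varphi=0$ on $\Gamma$, then $\varphi\in D(\cA^*)$ and $\cA^*\varphi=\sum_i(A_i\varphi)_{x_i}$.
\item[(S2)] If the $A_i$ are diagonal, then $S(t)$ transports each component along its characteristics with zero inflow (see \cite{Bardos}).
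\end{itemize}
Property (S1) is the weak form of the equation and of the boundary condition.

\begin{definition}
The \emph{attainable set} $\Att_T(y_0)\subset\cX_T$ consists of the states $y(T)$ produced by all controls $v$. System \eqref{sys} is \emph{exactly controllable} at time $T$ if $\Att_T(y_0)=\cX_T$ for all $y_0\in H$. It is \emph{approximately controllable} if all these sets are dense.
\end{definition}

\begin{theoremA}[{\cite[Theorem 1.2]{LLWY}}]
If $B_1$ is deterministic and $B_3=0$, there is no time at which \eqref{sys} is exactly controllable.
\end{theoremA}

Whether the two hypotheses can be removed is left open in \cite[Remark 5.1]{LLWY}. Finite-dimensional theory suggests that they can. There the substitution $Y=B_2y+v$ turns the system into a backward equation, so $y(T)$ determines $y_0$ by the theorem of Pardoux and Peng \cite{PP}. Accordingly, the rank criteria of Peng \cite{Peng} and of L\"u and Wang \cite{LW1} require an input that acts on the drift without acting on the diffusion. System \eqref{sys} has no such input.

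Our first two results show that neither hypothesis can be removed in general. The first applies to any non-scalar constant symmetric system carried by an expanding flow.

\begin{theorem}\label{T1}
Let $A_i(x)=x_iI+A_i^0$, where the $A_i^0$ are constant symmetric matrices, not all multiples of $I$. Assume that $n_-\equiv0$ on $\Gamma$, as is the case for every large ball centred at the origin. Let $R=\max_{\overline G}|x|$, and let $\gamma>0$ be the square root of the smallest positive eigenvalue of
\[
\mathcal C=\Big(\tfrac1N\tr(A_i^0A_l^0)-\tfrac1{N^2}\tr A_i^0\,\tr A_l^0\Big)_{1\le i,l\le n}.
\]
For every $T>\log(1+R/\gamma)$ there is a random coefficient $B_3$, independent of $x$, such that \eqref{sys} with $B_1=B_2=0$ is exactly controllable at time $T$.
\end{theorem}

\begin{theorem}\label{T2}
Let $G=\{x\in\R^2:1<|x|<3\}$ and $N=2$. There are smooth diagonal matrices $A_1,A_2$ and a random skew-symmetric coefficient $B_1$, independent of $x$, such that \eqref{sys} with $B_3=0$ and arbitrary $B_2$ is exactly controllable at every time $T\ge4\pi$.
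\end{theorem}

In Theorem \ref{T2} the control does not appear in the drift at all. We know of no earlier example of an exactly controllable stochastic hyperbolic system whose only input is a diffusion control.

For diagonal systems we can describe the attainable set, with or without incoming directions.

\begin{condition}\label{cond}
The matrices $A_i$ are diagonal, and $n_+(x)\ge1$ for every $x\in\Gamma$.
\end{condition}

Under this condition, the $j$-th equation has principal part $\partial_t+a_j\cdot\nabla$, and $\max_ja_j\cdot\nu>0$ on $\Gamma$. Extend $a_j$ to a compactly supported $C^1$ field, with flow $\Phi^j_t$. A \emph{broken characteristic} is a continuous curve that follows finitely many of these flows in succession, forward in time. Let $\tau(x)$ be the infimum of the times at which broken characteristics starting at $x$ reach $\Gamma$, and set
\[
T_*=\sup_{x\in G}\tau(x)\in(0,\infty],\qquad
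\ell_j(x)=\min\big\{T,\ \inf\{s>0:\Phi^j_{-s}x\notin G\}\big\}.
\]
Define
\begin{equation}\label{HT}
\mathbb H_T=\Big\{\psi\in\cX_T:\ \sum_{j=1}^N\int_G\frac{\E\big|\E[\psi_j(x)\mid\cF_{T-\ell_j(x)}]\big|^2}{\ell_j(x)}\,dx<\infty\Big\}.
\end{equation}

\begin{theorem}\label{T3}
Assume Condition \ref{cond}, and let $y_0\in H$.
\begin{itemize}
\item[\rm(i)] For all coefficients and all $T>0$, we have $\Att_T(y_0)\subset\mathbb H_T$.
\item[\rm(ii)] If $T>T_*$, then $\Att_T(y_0)=\mathbb H_T$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $N=2$, the coefficients $B_1,B_2$ are arbitrary, and both off-diagonal entries of $B_3$ are bounded away from zero;
\item[\rm(b)] $N$ is arbitrary, $B_1=B_2=0$, and $B_3=B_3(t)$ is a suitable deterministic permutation matrix, chosen independently of $y_0$.
\end{itemize}
\item[\rm(iii)] If $T<T_*$, there are no coefficients for which $\Att_T(y_0)$ is dense in $\cX_T$.
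\end{itemize}
\end{theorem}

Since $\ell_j\ge c\varrho$ for some $c>0$, the space $\mathbb H_T$ contains $\varrho^{1/2}\cX_T$. Hence (ii) gives null and approximate controllability. If $n_-\equiv0$, then $\ell_j\equiv T$ and $\mathbb H_T=\cX_T$, so (ii) gives exact controllability. For $N=2$ a constant $B_3$ suffices. We do not decide the case $T=T_*$.

We turn to the extensions of Theorem A that do hold.

\begin{theorem}\label{T4}
Let the $A_i\in C^1(\overline G;\R^{N\times N})$ be arbitrary symmetric matrices.
\begin{itemize}
\item[\rm(i)] Suppose that $n_-\ge1$ at some point of $\Gamma$. Then there is a deterministic target $\psi$, with $\varrho^{-s}\psi\in H$ for all $s<1/2$, that lies outside $\Att_T(y_0)$ for all $T$, all $y_0$ and all coefficients.
\item[\rm(ii)] Suppose that $n_-=N$ at some point of $\Gamma$. Then $\Att_T(y_0)$ fails to be dense in $\cX_T$ for all $T$, all $y_0$ and all coefficients.
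\end{itemize}
\end{theorem}

\begin{theorem}\label{T5}
System \eqref{sys} is not exactly controllable at any time in either of the following cases:
\begin{itemize}
\item[\rm(i)] every $A_i(x)$ is a multiple of $I$, and the coefficients are arbitrary;
\item[\rm(ii)] $n=1$ and $B_3=0$, and $B_1,B_2$ are arbitrary.
\end{itemize}
\end{theorem}

\begin{remark}
The controllability theorem of \cite{LLWY} assumes that $A(x,\nabla\eta(x))\le-c_0I$ on $\overline G$ for some $\eta\in C^1(\overline G)$ and $c_0>0$. Such an $\eta$ has no critical point. It therefore attains its maximum on $\Gamma$, at a point where $\nabla\eta=|\nabla\eta|\nu$, and there $n_-=N$. So under this assumption Theorem \ref{T4}(ii) answers the question of \cite{LLWY} affirmatively, and excludes approximate controllability too.
\end{remark}

\begin{remark}
The positive and negative results delimit each other. By Theorem \ref{T3}, the exponent $1/2$ in Theorem \ref{T4}(i) is optimal, and $n_-=N$ cannot be weakened to $n_-\ge1$ in Theorem \ref{T4}(ii); see Example \ref{E2}. By Theorems \ref{T4} and \ref{T5}, Theorem \ref{T1} fails if $n_-\not\equiv0$ or if the $A_i^0$ are all scalar, and both $n$ and $N$ are minimal in Theorem \ref{T2}. The time in Theorem \ref{T1} cannot be lowered in general; see Example \ref{E1}.
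\end{remark}

The duality argument and the adjoint system below are those of \cite{LLWY,LZ21}. Theorem \ref{T4}(i) is a quantitative form of a classical obstruction: exact controllability by a bounded control operator requires a right-invertible semigroup \cite{LouisWexler}. The influence of diffusion coupling on controllability was observed for parabolic systems by Liu \cite{Liu}.

Section \ref{S2} explains the mechanism and gives examples. Section \ref{S3} treats the adjoint system and derives a criterion for exact controllability. The positive results are proved in Section \ref{S4} and the negative ones in Section \ref{S5}.

\section{The role of outgoing waves}\label{S2}

The following informal discussion is not used in the proofs. On $G=(-1,1)$, with $0<b<1$, consider
\[
dy_1+(x+b)y_{1,x}\,dt=v_2\,dt+v_1\,dW,\qquad
dy_2+(x-b)y_{2,x}\,dt=v_1\,dt+v_2\,dW .
\]
Traced backward from time $T$, the characteristics that determine $y_1(T)$ contract towards $x=-b$, and those that determine $y_2(T)$ contract towards $x=b$. The two bundles are disjoint once $T-t>\log(1+1/b)$. On the early part of the first bundle, the noise that $v_2$ creates in $y_2$ leaves the domain before time $T$. There $v_2$ acts as a pure drift control for $y_1$. The same holds for $v_1$ on the second bundle. Outflow thus provides the input that is missing in finite dimensions.

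\begin{example}[Two expanding flows]\label{E1}
Let $G$ be the unit ball of $\R^n$, let $N=2$, and let $a_{1,2}(x)=x\pm be_1$ with $b>0$. Since $a_{1,2}\cdot\nu=1\pm b\nu_1$, Condition \ref{cond} holds. Every broken characteristic satisfies $|x|'\le|x|+b$, so $\tau(0)\ge\log(1+1/b)$. For any starting point $x$, one of the two curves $e^tx\pm b(e^t-1)e_1$ has norm at least $b(e^t-1)$. Hence
\[
T_*=\log(1+1/b).
\]
Take $B_3=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, arbitrary $B_1,B_2$, and $T>T_*$. By Theorems \ref{T3} and \ref{T4}, the system is exactly controllable if and only if $b\le1$. In that case Theorem \ref{T1} applies with $R=1$ and $\gamma=b$, and its threshold equals $T_*$.
\end{example}

\begin{example}[A string with transparent ends]\label{E2}
Let $G=(0,L)$ and $a_{1,2}=\pm1$, which is the wave equation in Riemann invariants. Then $n_+=n_-=1$ at both ends and $T_*=L/2$. Take the coefficients of Example \ref{E1} and $T>L/2$. From any initial state, a deterministic target $\psi\in H$ is attainable if and only if
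\[
\int_0^L\Big(\frac{\psi_1(x)^2}{x}+\frac{\psi_2(x)^2}{L-x}\Big)dx<\infty .
\]
\end{example}

\begin{example}[A system of shallow-water type]
In the matrices of \cite[Example 2.3]{LLWY}, replace the constant mean velocity by the radial field $x$, and write $c$ for the wave speed:
\[
A_1=\begin{pmatrix}x_1&c&0\\c&x_1&0\\0&0&x_1\end{pmatrix},\qquad
A_2=\begin{pmatrix}x_2&0&c\\0&x_2&0\\c&0&x_2\end{pmatrix}.
\]
These matrices do not commute. On the disc $|x|<R$ with $R\ge c$ we have $n_-\equiv0$, and Theorem \ref{T1} applies with $\gamma=c\sqrt{2/3}$.
\end{example}

\section{The adjoint system and its extension to the whole space}\label{S3}

For $z_T\in\cX_T$, consider
\begin{equation}\label{adj}
dz=-\cA^*z\,dt+f\,dt+g\,dW,\qquad f=-B_1^\top z-B_2^\top g,\qquad z(T)=z_T,
\end{equation}
and put $Z=g+B_3^\top z$. The mild form of \eqref{adj} is
\begin{equation}\label{mild}
z(t)=S^*(T-t)z_T-\int_t^TS^*(s-t)f\,ds-\int_t^TS^*(s-t)g\,dW .
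\end{equation}
We use three standard facts, valid for any $C_0$-semigroup on a separable Hilbert space \cite[Chapters 3 and 4]{LZ21}. First, there is a unique adapted mild solution $(z,g)$, and
\begin{equation}\label{wp}
\sup_t\E\|z(t)\|^2+\|g\|_T^2\le C\,\E\|z_T\|^2 .
\end{equation}
Second, weak and mild solutions coincide. Third, if $F_1,F_2\in L^2_{\mathbb F}(0,T;H)$ and
\begin{equation}\label{two}
d\tilde y=(\cA\tilde y+F_1)\,dt+F_2\,dW,
\end{equation}
then It\^o's formula gives
\begin{equation}\label{dual0}
\E\langle\tilde y(T),z_T\rangle-\langle\tilde y(0),z(0)\rangle
=\E\int_0^T\big(\langle F_1,z\rangle+\langle F_2,g\rangle+\langle\tilde y,f\rangle\big)dt .
\end{equation}
Note that $z(0)$ is deterministic. For a solution of \eqref{sys}, identity \eqref{dual0} becomes
\begin{equation}\label{dual}
\E\langle y(T),z_T\rangle-\langle y_0,z(0)\rangle=\E\int_0^T\langle v,Z\rangle\,dt .
\end{equation}

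Let $\mathbb M_T$ be the space of all states $\tilde y(T)$ obtained from \eqref{two} with $\tilde y(0)=0$. It is the attainable set for two independent controls acting on all of $G$. It does not change if $\tilde y(0)=y_0$, because $F_1(s)=S(s)y_0/T$ produces the state $S(T)y_0$.

\begin{lemma}\label{Ldual}
We always have $\Att_T(y_0)\subset\mathbb M_T$. Equality holds for every $y_0$ if
\begin{equation}\label{obs1}
\|z\|_T\le C\|Z\|_T\qquad\text{for all }z_T\in\cX_T .
\end{equation}
Exact controllability at time $T$ is equivalent to
\begin{equation}\label{obs2}
\E\|z_T\|^2\le C\|Z\|_T^2\qquad\text{for all }z_T\in\cX_T .
\end{equation}
\end{lemma}

\begin{proof}
The inclusion holds because \eqref{sys} has the form \eqref{two}. By \eqref{dual} and the Hahn--Banach and Riesz theorems, $\psi\in\Att_T(y_0)$ as soon as
\begin{equation}\label{HB}
|\E\langle\psi,z_T\rangle-\langle y_0,z(0)\rangle|\le C\|Z\|_T\qquad\text{for all }z_T .
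\end{equation}
If $\psi\in\mathbb M_T$, join $y_0$ to $\psi$ by a solution of \eqref{two}. Since $|f|+|g|\le C(|z|+|Z|)$, \eqref{dual0} and \eqref{obs1} imply \eqref{HB}. Likewise, \eqref{obs2} and \eqref{wp} imply \eqref{HB} for every $\psi\in\cX_T$. Conversely, if the map $v\mapsto y(T)$ with $y_0=0$ is onto, its adjoint $z_T\mapsto Z$ is bounded below.
\end{proof}

Now extend the $A_i$ to symmetric $C^1$ matrices on $\R^n$ with bounded derivatives, and extend the $B_k$ to bounded adapted matrices on $\R^n$. Any such extension may be used. Unless stated otherwise, we take the $A_i$ compactly supported. Let $\cL$ be the closure in $L^2(\R^n;\R^N)$ of the operator $w\mapsto-\sum_i(A_iw)_{x_i}$ on $C_c^\infty$. By Friedrichs' lemma \cite{Friedrichs}, $\cL$ is a bounded perturbation of a skew-adjoint operator, so it generates a group $V(t)$. Setting $Z=0$ in \eqref{adj} leads to the \emph{forward} equation
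\begin{equation}\label{fw}
dw=\cL w\,dt-(B_1^\top-B_2^\top B_3^\top)w\,dt-B_3^\top w\,dW\qquad\text{in }\R^n .
\end{equation}

We shall use the usual local energy identity. Let $w$ be an adapted, mean-square continuous $L^2$ solution of $dw+\sum_i(A_iw)_{x_i}dt=F_1dt+F_2dW$ in an open set, with $F_1,F_2$ square integrable. Let $m(t,x)$ be a scalar $C^1$ function, compactly supported in $x$ in that set. Mollification in $x$, It\^o's formula and Friedrichs' lemma give
\begin{equation}\label{en}
\frac d{dt}\E\int m|w|^2dx=\E\int\Big[\big\langle\big(m_t+A(x,\nabla m)-m\textstyle\sum_iA_{i,x_i}\big)w,w\big\rangle+m\big(2\langle w,F_1\rangle+|F_2|^2\big)\Big]dx .
\end{equation}
On $\R^n$, a cutoff extends this to all $m$ for which $m$, $m_t$ and $A(x,\nabla m)$ are bounded. With Gronwall's inequality, we obtain two properties of a solution of \eqref{fw} on $[t_0,T]$.
\begin{itemize}
\item[(E1)] If $m\ge0$, if $m_t+A(x,\nabla m)\le0$ on the support of $w$, and if $mw=0$ at time $t_0$, then $mw=0$ on $[t_0,T]$.
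\item[(E2)] If $w(t_0)\ne0$, then $w(T)\ne0$.
\end{itemize}

\begin{lemma}\label{Lext}
If $n_-\equiv0$, then $S^*(t)h=V(-t)h$ for all $h\in H$ and $t\ge0$. In particular, $V(-t)h$ vanishes outside $G$.
\end{lemma}

\begin{proof}
Let $\phi\in L^2(\R^n;\R^N)$ and $e(t)=S(t)(\phi|_G)-(V(-t)^*\phi)|_G$. By (S1), $e_t+\sum_iA_ie_{x_i}=0$ in $G$, and $e(0)=0$. Take $m=\chi(\varrho/\delta)$, where $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

On $\Gamma$ we have $A(x,\nabla\varrho)=-A(x,\nu)\le0$. Hence $A(x,\nabla\varrho)\le C\varrho I$ in $G$ near $\Gamma$, and $A(x,\nabla m)\le CI$ uniformly for small $\delta$. Letting $\delta\to0$ in the integrated form of \eqref{en} gives $\|e(t)\|^2\le C\int_0^t\|e\|^2ds$, so $e=0$. Pairing this identity with $h$ proves the lemma.
\end{proof}

For diagonal systems, Lemma \ref{Lext} says that $G$ is invariant under the backward flows. This justifies the assertion $\ell_j\equiv T$ made after Theorem \ref{T3}.

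The next result shows that, when $n_-\equiv0$, exact controllability means that every deterministic initial state of \eqref{fw} loses a fixed fraction of its energy through the boundary, on average.

\begin{proposition}\label{Pcrit}
Assume that $n_-\equiv0$. Then \eqref{sys} is exactly controllable at time $T$ if and only if the solutions of \eqref{fw} with $w(0)=w_0\in H$ satisfy
\begin{equation}\label{leak}
\|w_0\|^2\le C\,\E\int_{\R^n\setminus G}|w(T)|^2dx .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{Lext} and \eqref{mild}, the zero extension of a solution of \eqref{adj} is a mild solution of
\begin{equation}\label{whole}
dz=\cL z\,dt-(B_1^\top z+B_2^\top g)\,dt+g\,dW\qquad\text{in }\R^n .
\end{equation}
Since $V$ is a group, it satisfies the forward variation-of-constants formula as well.

Assume \eqref{leak}, and let $w$ solve \eqref{fw} with $w_0=z(0)$. The difference $z-w$ solves \eqref{fw} with zero initial value and with the additional source $-B_2^\top Z\,dt+Z\,dW$. Therefore $\E\|z_T-w(T)\|^2\le C\|Z\|_T^2$. As $z_T=0$ outside $G$, \eqref{leak} gives $\|w_0\|\le C\|Z\|_T$. Then $\E\|w(T)\|^2\le C\|Z\|_T^2$, and \eqref{obs2} follows.

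Conversely, assume \eqref{obs2}. Given $w_0$, take $z_T=\one_Gw(T)$, and write $\Lambda^2=\E\int_{\R^n\setminus G}|w(T)|^2dx$. Both $(z,g)$ and $(w,-B_3^\top w)$ solve \eqref{whole}. Apply estimate \eqref{wp}, for the group $V$, to their difference. Since $Z=(g+B_3^\top w)+B_3^\top(z-w)$, we get $\|z(0)-w_0\|+\|Z\|_T\le C\Lambda$. By \eqref{wp} and \eqref{obs2}, also $\|z(0)\|\le C\|Z\|_T$. Hence $\|w_0\|\le C\Lambda$.
\end{proof}

\section{Proofs of the observability estimates and of controllability}\label{S4}

\begin{proof}[Proof of Theorem \ref{T1}]
Extend the $A_i$ to $\R^n$ by the same formula. We verify \eqref{leak} in three steps.

\medskip\noindent\textbf{Step 1. A spreading estimate.}
Write $A^0(\xi)=\sum_i\xi_iA_i^0$, and let $U(\sigma)$ be the unitary group with Fourier multiplier $e^{-\mathrm i\sigma A^0(\xi)}$. It propagates supports with speed at most $M_0=\max_{|\xi|=1}|A^0(\xi)|$. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. We claim that every compactly supported scalar function $p\in L^2(\R^n)$ satisfies
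\begin{equation}\label{spread}
\sum_{j=1}^N\int_{\R^n}|x|^2\,|U(\sigma)(pe_j)|^2dx\ge N\gamma^2\sigma^2\|p\|^2 .
\end{equation}
By Plancherel's theorem, the left side equals $\int\sum_i|\partial_{\xi_i}\Psi|_{\rm HS}^2\,d\xi$, where $\Psi(\xi)=e^{-\mathrm i\sigma A^0(\xi)}\hat p(\xi)$ and $|\cdot|_{\rm HS}$ is the Hilbert--Schmidt norm.

The number $N\langle\mathcal C\xi,\xi\rangle$ is the squared Hilbert--Schmidt distance from $A^0(\xi)$ to $\mathbb CI$. Thus $\mathcal C\ne0$, and $A^0(\xi)$ is scalar for $\xi\in\ker\mathcal C$. Let $\xi'$ be the projection of $\xi$ onto $(\ker\mathcal C)^\perp$. For almost every $\xi$, the unit vector $\theta=\xi'/|\xi'|$ is defined, and $A^0(\theta)$ commutes with $A^0(\xi)$. The derivative of $\Psi$ at $\xi$ in the direction $\theta$ is therefore
\[
e^{-\mathrm i\sigma A^0(\xi)}\big(-\mathrm i\sigma\hat p\,A^0(\theta)+(\theta\cdot\nabla\hat p)I\big).
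\]
Its squared Hilbert--Schmidt norm is at least $\sigma^2|\hat p|^2N\langle\mathcal C\theta,\theta\rangle\ge N\gamma^2\sigma^2|\hat p|^2$. This proves \eqref{spread}.

\medskip\noindent\textbf{Step 2. Choice of $B_3$.}
By the assumption on $T$, there is $\delta\in(0,T/2)$ such that
\[
\sigma_0:=e^{-2\delta}-e^{-T}>Re^{-T}/\gamma .
\]
Partition $\Omega$ into $N^2$ events $\Omega_{jk}\in\cF_\delta$ of equal probability. Put $D=e_je_k^\top$ on $\Omega_{jk}$, and $B_3=-\one_{(\delta,2\delta]}(t)D^\top$.

The substitution $w(t,x)=e^{-nt}\tilde w(t,e^{-t}x)$ turns \eqref{fw} into
\[
d\tilde w+e^{-t}\textstyle\sum_iA_i^0\tilde w_{x_i}dt=\one_{(\delta,2\delta]}D\tilde w\,dW .
\]
Hence, for $t\ge\delta$,
\begin{equation}\label{duh}
\tilde w(t)=p(t)+\int_\delta^{\min\{t,2\delta\}}U(e^{-s}-e^{-t})D\tilde w(s)\,dW(s),\qquad p(t)=U(1-e^{-t})w_0 .
\end{equation}
In particular $\E[\tilde w(t)\mid\cF_\delta]=p(t)$, and this function is deterministic.

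\medskip\noindent\textbf{Step 3. Proof of \eqref{leak}.}
Let $O=\R^n\setminus e^{-T}G$ and $\sigma_s=e^{-s}-e^{-T}$. We apply the It\^o isometry to \eqref{duh}, and then Jensen's inequality conditionally on $\cF_\delta$. This gives
\begin{align*}
e^{nT}\E\int_{\R^n\setminus G}|w(T)|^2dx=\E\|\one_O\tilde w(T)\|^2
&\ge\int_\delta^{2\delta}\E\|\one_OU(\sigma_s)Dp(s)\|^2ds\\
&=\frac1{N^2}\int_\delta^{2\delta}\sum_{j,k}\|\one_OU(\sigma_s)(p_k(s)e_j)\|^2ds .
\end{align*}
The function $U(\sigma_s)(p_k(s)e_j)$ has norm $\|p_k(s)\|$ and is supported in $\{|x|\le R+M_0\}$. Outside $O$ we have $|x|\le Re^{-T}$. Since $\sigma_s\ge\sigma_0$, estimate \eqref{spread} yields
\[
N\big(\gamma^2\sigma_0^2-R^2e^{-2T}\big)\|p_k(s)\|^2\le(R+M_0)^2\sum_j\|\one_OU(\sigma_s)(p_k(s)e_j)\|^2 .
\]
The constant on the left is positive, and $\sum_k\|p_k(s)\|^2=\|w_0\|^2$. So \eqref{leak} holds, and Proposition \ref{Pcrit} applies.
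\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\textbf{Step 1. The system.}
Use the polar angle $\theta$ and the coordinate $s=|x|-2$, so that $G=\{|s|<1\}$. Choose a smooth $2\pi$-periodic function $b$ with
\[
0\le b\le\tfrac12,\qquad b=0\text{ on }[0,\pi],\qquad\int_0^{2\pi}b\,d\theta=1 .
\]
Let $\chi\in C_c^\infty((-2,2))$ equal $1$ on $[-1,1]$. The fields
\[
a_{1,2}=\partial_\theta+\chi(s)\big(s\pm b(\theta)\big)\partial_s
\]
are smooth on $\R^2$, have bounded derivatives, and point strictly outward on $\Gamma$. They define diagonal matrices $A_1,A_2$ with $n_-\equiv0$. Denote their flows by $\Phi_t^1,\Phi_t^2$.

Let $\kappa$ be $\cF_{\pi/2}$-measurable and uniformly distributed on $\{0,1,2,3,4\}$. Put $t_k=k\pi/2$ and
\[
B_1(t)=\sum_{k=1}^4\one_{\{\kappa=k\}}\one_{(t_k,t_{k+1}]}(t)J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
This process is adapted. Since $B_3=0$, equation \eqref{fw} is the pathwise system $\partial_tw_j+\dv(a_jw_j)=(B_1w)_j$.

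\medskip\noindent\textbf{Step 2. The possible evolutions.}
Both flows preserve $\theta-t$, so the parts of $w$ issuing from disjoint angular sectors evolve separately and stay disjoint. The sectors
\[
\Theta_k=\{\theta+t_k\in[0,\pi/2)\bmod2\pi\},\qquad k=1,\dots,4,
\]
partition $G$.

On $\{\kappa=0\}$, the component $w_{0,j}$ is transported by $\Phi_T^j$. Now let $\kappa=k\ge1$. During $[t_k,t_{k+1}]$, the part of $w$ issuing from $\Theta_k$ lies in $\{0\le\theta\le\pi\}$, where $a_1=a_2$. On that interval it is transported by the common flow and multiplied by $e^{\pi J/2}=J$, which exchanges its components up to sign. So $\one_{\Theta_k}w_{0,j}$ ends in the other component $j'$, after transport by $\Phi^{j'}_{T-t_k}\Phi^j_{t_k}$. The Jacobians of these maps are bounded above and below. Consequently
\begin{equation}\label{count}
\E\int_{\R^2\setminus G}|w(T)|^2dx\ge c\sum_{j=1}^2\sum_{k=1}^4\int_{\Theta_k}w_{0,j}^2
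\Big(\one_{\{\Phi^j_Tx\notin G\}}+\one_{\{\Phi^{j'}_{T-t_k}\Phi^j_{t_k}x\notin G\}}\Big)dx .
\end{equation}

\medskip\noindent\textbf{Step 3. One of the two curves escapes.}
Suppose that both endpoints in \eqref{count} lie in $G$. A curve that has left $G$ cannot return, so both curves stay in $G$. The difference $\Delta$ of their $s$-coordinates vanishes at time $t_k$ and afterwards satisfies $\Delta'=\Delta\pm2b(\theta+t)$, with a fixed sign. Since $T-t_k\ge2\pi$,
\[
|\Delta(T)|=2\int_{t_k}^Te^{T-t}b(\theta+t)\,dt\ge2 .
\]
This is impossible in $\{|s|<1\}$. The bracket in \eqref{count} is therefore at least $1$, which proves \eqref{leak}.
\end{proof}

For the rest of this section we assume Condition \ref{cond}, and write $M=\max_j\sup|a_j|$. We first record a geometric fact.

\begin{lemma}\label{Lgeo}
There are $c,r>0$ and Borel sets $G_1,\dots,G_N\subset G$ covering $\{x\in G:\varrho(x)\le r\}$ with the following property. If $x\in G_j$, $x'\in G$ and $|x'-x|\le r$, then $t\mapsto\Phi^j_tx'$ reaches $\Gamma$ within time $\varrho(x')/c$.
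\end{lemma}

\begin{proof}
By compactness, there are $c,r_0>0$ and closed sets $\Gamma_j$ covering $\Gamma$ such that $a_j\cdot\nabla\varrho\le-c$ within distance $r_0$ of $\Gamma_j$. Choose $r$ with $2r(1+M/c)<r_0$, and let $G_j$ consist of the points of $G$ within distance $r$ of $\Gamma_j$. Up to time $\varrho(x')/c\le2r/c$, the curve stays within distance $r_0$ of $\Gamma_j$, so $\varrho$ decreases along it at rate at least $c$.
\end{proof}

For $\eps\in(0,1/4)$, put $t_i=T-(1-\eps)^iT$, $i\ge0$. We call the coefficients \emph{$\eps$-mixing} if there are a constant $C$ and intervals $I_i^{jk}\subset[t_i,t_{i+1})$ of length $(t_{i+1}-t_i)/N$ such that every solution of \eqref{adj} satisfies, almost everywhere and for all $i$ and all $j\ne k$,
\begin{align}
|f_j|&\le C(|z_j|+|g_j|+|Z|)\quad\text{in }Q_T,\label{m1}\\
|z_k|&\le C(|z_j|+|g_j|+|Z|)\quad\text{in }I_i^{jk}\times G.\label{m2}
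\end{align}

\begin{proposition}\label{Pobs}
Let $T>T_*$. There is $\eps_0>0$, depending only on $G$, $T$ and the $a_j$, such that \eqref{obs1} holds whenever the coefficients are $\eps$-mixing for some $\eps\le\eps_0$.
\end{proposition}

\begin{proof}
The proof has five steps. Constants may depend on $\eps$ and on the coefficients, but not on $z_T$.

\medskip\noindent\textbf{Step 1. An estimate along characteristics.}
Fix $j$ and let $J_t=\det D\Phi^j_t$. For a function $h$ on $Q_T$, extended by zero, write $\hat h(t,x)=J_t(x)h(t,\Phi_t^jx)$ for $x\in\R^n$. By (S2), $(S^*(t)h)_j(x)=J_t(x)h_j(\Phi_t^jx)$ if $\Phi^j_sx\in G$ for all $s\in[0,t]$, and $(S^*(t)h)_j(x)=0$ otherwise.

By Fubini's theorem, \eqref{mild} thus has the following meaning for almost every $x$. On each connected component of $\{t\in[0,T]:\Phi_t^jx\in G\}$, the process $\hat z_j(\cdot,x)$ has a square integrable continuous version with
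\begin{equation}\label{line}
d\hat z_j=\hat f_j\,dt+\hat g_j\,dW .
\end{equation}
This version tends to zero at the right endpoint, unless the component contains $T$. For $s\le t$ in one component, It\^o's formula and \eqref{m1} give
\[
\E\hat z_j(s)^2+\tfrac12\E\int_s^t\hat g_j^2\le\E\hat z_j(t)^2+C\,\E\int_s^t\big(\hat z_j^2+|\hat Z|^2\big).
\]
Apply Gronwall's inequality and add the results over the components that meet $[s,t]$. For almost every $x$ and all $0\le s\le t\le T$, we obtain
\begin{equation}\label{char}
\E\hat z_j(s,x)^2+\E\int_s^t\big(\hat z_j^2+\hat g_j^2\big)(\sigma,x)\,d\sigma\le C\,\E\hat z_j(t,x)^2+C\,\E\int_0^T|\hat Z(\sigma,x)|^2d\sigma .
\end{equation}

\medskip\noindent\textbf{Step 2. From one component to all components.}
Let $O,O'\subset[0,T)\times\R^n$ be Borel sets such that, for every $(t,x)\in O$,
\begin{equation}\label{cone}
\big\{(t',x'):\ 0\le t'-t\le2\eps(T-t),\ |x'-x|\le M(t'-t)\big\}\subset O' .
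\end{equation}
We claim that, for each $j$,
\begin{equation}\label{transfer}
\E\int_O|z|^2\le C\,\E\int_{O'}\big(z_j^2+g_j^2\big)+C\|Z\|_T^2 .
\end{equation}
Since $O\subset O'$, only the components $k\ne j$ need an argument. Suppose that $(t,\Phi_t^kx)\in O$ and $t\in[t_i,t_{i+1})$. For $t'\in I^{jk}_{i+1}$ we have $T-t'\ge(1-\eps)^2(T-t)$, so $(t',\Phi^k_{t'}x)\in O'$. Use \eqref{char} for the index $k$ between $t$ and $t'$, average over $t'$, and apply \eqref{m2}. This gives
\[
\E z_k(t,\Phi^k_tx)^2\le\frac C{|I^{jk}_{i+1}|}\,\E\int_{I^{jk}_{i+1}}\big[\one_{O'}(z_j^2+g_j^2+|Z|^2)\big](t',\Phi^k_{t'}x)\,dt'+C\,\E\int_0^T|Z(\sigma,\Phi^k_\sigma x)|^2d\sigma .
\]
Integrate over these $(t,x)$ and sum over $i$. The ratio $(t_{i+1}-t_i)/|I^{jk}_{i+1}|=N/(1-\eps)$ does not depend on $i$, so \eqref{transfer} follows.

\medskip\noindent\textbf{Step 3. Small times.}
Call a point of $[0,T)\times\R^n$ \emph{observed} if there are a relatively open neighbourhood $O$ and a number $\eps_1>0$ such that $\E\int_O|z|^2\le C\|Z\|_T^2$ for all $\eps$-mixing coefficients with $\eps\le\eps_1$. Every point $(t,x)$ with $x\notin\overline G$ is observed.

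Suppose that $(t,\Phi_t^jx)$ is observed and $0\le s<t$. Integrate \eqref{char}, with lower limit $0$, over a small neighbourhood of $(t,x)$. We find $\E\int_{O'}(z_j^2+g_j^2)\le C\|Z\|^2_T$ on a neighbourhood $O'$ of $(s,\Phi^j_sx)$ that does not depend on $\eps$. For a smaller neighbourhood $O$ and small $\eps$, condition \eqref{cone} holds. By Step 2, $(s,\Phi_s^jx)$ is observed.

Since $T>T_*$, each $x\in\overline G$ is joined to $\Gamma$ by a broken characteristic in time less than $T$. Continuing along a strictly outgoing field, the curve leaves $\overline G$ before time $T$. Following its finitely many arcs backward, we see that $(0,x)$ is observed. By compactness there are $\delta,\eps_0>0$ such that, for $\eps\le\eps_0$,
\begin{equation}\label{early}
\E\int_0^\delta\|z\|^2dt\le C\|Z\|_T^2 .
\end{equation}

\medskip\noindent\textbf{Step 4. A neighbourhood of the boundary.}
Let $\mathcal E_j$ be the set of $(t,x)\in[0,T)\times\R^n$ such that $\Phi_s^jx\notin G$ for some $s\in[0,T-t]$. On each characteristic, use \eqref{char} from time $0$ to the last time in $[0,T]$ at which it lies outside $G$. This gives
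\[
\E\int_{\mathcal E_j}(z_j^2+g_j^2)\le C\|Z\|_T^2 .
\]
With $c,r$ from Lemma \ref{Lgeo}, decrease $\eps_0$ and choose $K$ so that
\[
2\eps_0MT\le r,\qquad K^{-1}+2\eps_0M\le c/2,\qquad T/K\le\min\{r,\delta\}.
\]
Let $O=\{(t,x):x\in G_j,\ K\varrho(x)\le T-t\}$. Take $(t,x)\in O$, and take $(t',x')$ as in \eqref{cone} with $x'\in G$. Then $|x'-x|\le r$ and
\[
\varrho(x')\le(K^{-1}+2\eps M)(T-t)\le c(T-t)/2\le c(T-t').
\]
By Lemma \ref{Lgeo}, $(t',x')\in\mathcal E_j$. The same is trivially true if $x'\notin G$. So Step 2 applies with $O'=\mathcal E_j$. Summing over $j$, we obtain
\begin{equation}\label{near}
\E\int_{Q_T\cap\{K\varrho\le T-t\}}|z|^2\le C\|Z\|_T^2 .
\end{equation}

\medskip\noindent\textbf{Step 5. A weighted identity.}
The Lipschitz function $m=\min\{T-t,\,Kt,\,K\varrho(x)\}$ vanishes on the whole boundary of $Q_T$. Let $X_jm$ denote its derivative along the $j$-th characteristics. Using \eqref{line}, apply It\^o's formula to $e^{-\lambda t}m(t,\Phi^j_tx)J_t^{-1}\hat z_j^2$ on each component from Step 1. There are no endpoint terms, and integration in $x$ gives
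\[
0=\sum_j\E\int_{Q_T}e^{-\lambda t}\Big[(X_jm)z_j^2+m\big(-(\lambda+\dv a_j)z_j^2+2z_jf_j+g_j^2\big)\Big].
\]
Recall that $|f|+|g|\le C(|z|+|Z|)$. For large $\lambda$ it follows that
\[
-\sum_j\E\int_{Q_T}e^{-\lambda t}(X_jm)z_j^2\le C\|Z\|_T^2 .
\]
On the open set $\{T-t<K\min\{t,\varrho\}\}$ we have $X_jm=-1$. On the rest of $Q_T$, the function $X_jm$ is bounded, and $z$ is estimated by \eqref{early} and \eqref{near}. This proves \eqref{obs1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(i) and (ii)]
We first show that $\mathbb M_T=\mathbb H_T$. By (S2), the elements of $\mathbb M_T$ are the functions
\begin{equation}\label{rep}
\psi_j(x)=\int_{T-\ell_j(x)}^TF_{1,j}(s,\Phi^j_{s-T}x)\,ds+\int_{T-\ell_j(x)}^TF_{2,j}(s,\Phi^j_{s-T}x)\,dW(s).
\end{equation}
Put $\mu_j(x)=\E[\psi_j(x)\mid\cF_{T-\ell_j(x)}]$. Conditioning removes the stochastic integral, so the Cauchy--Schwarz inequality gives $\int_G\ell_j^{-1}\E\mu_j^2\,dx\le C\|F_1\|_T^2$. Thus $\mathbb M_T\subset\mathbb H_T$.

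Conversely, let $\psi\in\mathbb H_T$. By martingale representation, $\psi=\E\psi+\int_0^Tq\,dW$ with $q\in L^2_{\mathbb F}(0,T;H)$. Then $\mu_j(x)=\E\psi_j(x)+\int_0^{T-\ell_j(x)}q_j(s,x)\,dW(s)$. For $x\in G$ and $s>T-\ell_j(x)$, define
\[
F_{1,j}(s,\Phi^j_{s-T}x)=\mu_j(x)/\ell_j(x),\qquad F_{2,j}(s,\Phi^j_{s-T}x)=q_j(s,x),
\]
and let both functions vanish elsewhere. They are adapted, they are square integrable by \eqref{HT}, and they satisfy \eqref{rep}. Hence $\mathbb M_T=\mathbb H_T$, and (i) follows from Lemma \ref{Ldual}.

For (ii), by Lemma \ref{Ldual} and Proposition \ref{Pobs}, it remains to check that the coefficients are $\eps_0$-mixing. In case (a), for $\{j,k\}=\{1,2\}$,
\[
(B_3)_{kj}z_k=Z_j-g_j-(B_3)_{jj}z_j .
\]
So \eqref{m2} holds at all times, and \eqref{m1} follows from $|f|\le C(|z|+|Z|)$.

In case (b), divide each $[t_i,t_{i+1})$ into $N$ equal parts. On the $l$-th part, define $B_3$ by $(B_3^\top z)_j=z_{j+l}$, with indices modulo $N$. Then $f=0$, and $z_{j+l}=Z_j-g_j$ on that part. This gives \eqref{m1} and \eqref{m2}.
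\end{proof}

\section{The lack of controllability}\label{S5}

It remains to prove Theorem \ref{T4}, Theorem \ref{T3}(iii) and Theorem \ref{T5}. The statements on density rest on the following lemma.

\begin{lemma}\label{Linv}
Let $w$ solve \eqref{fw} on $[t_0,T]$ with a deterministic datum $w(t_0)\ne0$, where either $t_0=0$ or $w(t_0)=0$ in $G$. Suppose that all the $w(t)$ are supported in one deterministic compact set $K$, and that $n_+=0$ at all points of $\Gamma$ in a neighbourhood of $K$. Suppose also that $w(T)=0$ outside $G$. Then no set $\Att_T(y_0)$ is dense in $\cX_T$.
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(\R^n)$, supported in that neighbourhood and equal to $1$ near $K$. By (S1), $\chi\varphi|_G\in D(\cA^*)$ for every $\varphi\in C_c^\infty(\R^n;\R^N)$. Hence, for $\phi\in D(\cA)$,
\[
\langle\chi\phi,\cL\varphi\rangle=\big\langle-\chi\cA\phi+A(x,\nabla\chi)\phi,\ \varphi\big\rangle .
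\]
So the zero extension of $\chi\phi$ lies in $D(\cL^*)$, and $\langle w,\cL^*(\chi\phi)\rangle=-\langle w,\cA\phi\rangle$.

Put $z=w|_G$ for $t\ge t_0$, put $z=0$ for $t<t_0$, and let $g=-B_3^\top z$. Testing \eqref{fw} with $\chi\phi$ shows that $(z,g)$ is a weak solution of \eqref{adj}, with $Z=0$. By (E2), $z_T\ne0$. By \eqref{dual}, $\Att_T(y_0)$ lies in the closed hyperplane $\{\psi:\E\langle\psi,z_T\rangle=\langle y_0,z(0)\rangle\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) The functions $n_\pm$ are lower semicontinuous. Choose a point $x_0$ that maximizes $n_+$ on the relatively open set $\{n_-\ge1\}\subset\Gamma$. Then $n_+$ is constant on $\Gamma$ near $x_0$. For $x\in\overline G$ near $x_0$, let $P(x)$ be the spectral projection of $A(x,-\nabla\varrho(x))$ for the eigenvalues close to the positive eigenvalues at $x_0$. It is of class $C^1$, and it equals $P_+(x)$ on $\Gamma$.

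Take a unit vector $r_0$ with $A(x_0,\nabla\varrho(x_0))r_0=cr_0$ and $c>0$, and put $r(x)=(I-P(x))r_0$. Then $r(x_0)=r_0$, and
\begin{equation}\label{frozen}
\big(A(x,\nabla\varrho(x))-c\big)r(x)=O(|x-x_0|).
\end{equation}
Fix a nonzero $h\in C_c^\infty((1,2))$, and fix $\chi\in C_c^\infty(\{|x|<2\})$ equal to $1$ for $|x|\le1$. For small $\eps>0$, set
\[
\varphi_\eps(t,x)=\eps^{-(n+1)/4}\,\chi\Big(\frac{x-x_0}{\sqrt\eps}\Big)\,h\Big(\frac{\varrho(x)+c(T-t)}\eps\Big)\,r(x).
\]
By (S1), $\varphi_\eps(t)\in D(\cA^*)$. This function vanishes in $G$ for $t\le T-2\eps/c$. For $t\le T$, its support in $\overline G$ lies in $\{\varrho\le2\eps,\ |x-x_0|\le2\sqrt\eps\}$, a set of measure $O(\eps^{(n+1)/2})$. With \eqref{frozen}, we get
\[
\|\varphi_\eps(t)\|\le C,\qquad\|\partial_t\varphi_\eps+\cA^*\varphi_\eps\|\le C\eps^{-1/2}.
\]
The function $\psi_\eps=\varphi_\eps(T)$ does not depend on $T$. It is supported in $\{\eps<\varrho<2\eps\}$, and $\|\psi_\eps\|\ge c_1>0$.

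Let $y$ be any solution of \eqref{sys}. Its mean $\bar y=\E y\in C([0,T];H)$ is a mild solution of $\bar y'=\cA\bar y+\bar F$, where $\bar F=\E(B_1y+B_3v)\in L^2(0,T;H)$. Therefore, as $\eps\to0$,
\begin{equation}\label{layer}
\langle\bar y(T),\psi_\eps\rangle=\int_{T-2\eps/c}^T\big(\langle\bar y,\partial_t\varphi_\eps+\cA^*\varphi_\eps\rangle+\langle\bar F,\varphi_\eps\rangle\big)dt=O(\sqrt\eps).
\end{equation}
For a large fixed $k_0$, define
\[
\psi=\sum_{k\ge k_0}k\,2^{-k/2}\psi_{2^{-k}} .
\]
The terms have disjoint supports, so $\|\varrho^{-s}\psi\|^2\le C_s\sum_kk^22^{-k(1-2s)}<\infty$ for $s<1/2$. On the other hand, $\langle\psi,\psi_{2^{-k}}\rangle\ge c_1^2k2^{-k/2}$. By \eqref{layer}, $y(T)\ne\psi$.

\medskip
(ii) Place the origin at a point where $n_-=N$, and put $\nu_0=\nu(0)$. Near the origin we have $A(x,\nu_0)\le-cI$ for some $c>0$, and $n_+=0$ on $\Gamma$. Choose $M$ with $|A(x,\xi)|\le M|\xi|$ on $\R^n$.

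Let $t_0=T-\eps$, and let $w(t_0)\ne0$ be deterministic and supported in the ball of centre $c\eps\nu_0/2$ and radius $c\eps/4$. For small $\eps$ this ball misses $\overline G$. Let $\chi$ be a bounded nondecreasing $C^1$ function with bounded derivative that vanishes exactly on $(-\infty,0]$. By (E1) with
\[
m=\chi\big(|x|-c\eps-M(t-t_0)\big),
\]
the solution of \eqref{fw} is supported in $K=\{|x|\le(c+M)\eps\}$. We may then apply (E1) with
\[
m=\chi\big(x\cdot\nu_0-3c\eps/4+c(t-t_0)\big).
\]
It shows that $w(T)$ is supported in $K\cap\{x\cdot\nu_0\le-c\eps/4\}$. For small $\eps$ this set lies in $G$, and Lemma \ref{Linv} applies.
\end{proof}

\begin{remark}
The proof of (i) uses the boundary condition only near $x_0$, and uses no property of $\bar F$ except square integrability. The target $\psi$ thus remains unattainable if one adds a drift control on all of $G$ and a boundary control supported away from $x_0$.
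\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}(iii)]
Choose $x_0\in G$ with $\tau(x_0)>T$. By Lemma \ref{Lgeo}, $\tau\le\varrho/c$ in $G$ near $\Gamma$. Hence there is $\delta>0$ such that all broken characteristics from $x_0$ stay in $\{\varrho\ge2\delta\}$ during $[0,T]$.

Two broken characteristics that use the same fields at the same times separate at most exponentially, at a rate independent of the switching. So all those starting in a small ball around $x_0$ stay in $K=\{\varrho\ge\delta\}$. Let $w_0\ne0$ be supported in this ball. By induction, each Picard iterate for \eqref{fw} is supported, at time $t$, in the closure of the set of points that these curves reach at time $t$. Thus $w(t)$ is supported in $K\subset G$, and Lemma \ref{Linv} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
By Theorem \ref{T4}(i), we may assume that $n_-\equiv0$. By Proposition \ref{Pcrit}, it then suffices to disprove \eqref{leak}.

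(i) All components have the same flow $\Phi_t$, and $\Phi_{-T}(G)\subset G$ by Lemma \ref{Lext}. Let $w_0\ne0$ have compact support $K\subset\Phi_{-T}(G)$. By Picard iteration, $w(T)$ is supported in $\Phi_T(K)\subset G$. So \eqref{leak} fails.

(ii) Write $G=(\alpha,\beta)$ and $A=A_1$. We have $A(\alpha)\le0\le A(\beta)$, so $A(x_0)$ is singular at some $x_0\in\overline G$. For $x$ near $x_0$, let the columns of $E(x)$ form a $C^1$ orthonormal basis of the spectral subspace of $A(x)$ for the eigenvalues close to zero. Then $AE=E\Lambda$, where $\Lambda=E^\top AE$ is symmetric, of class $C^1$, and satisfies $|\Lambda(x)|\le L|x-x_0|$. On the orthogonal complement of this subspace, $A(x)$ has a uniformly bounded inverse.

Since $B_3=0$, equation \eqref{fw} reads $w_t+(Aw)_x=-B_1^\top w$. We argue for a fixed sample point, with constants independent of that point and of $\eps$. Put $\Xi=-B_1^\top E-E'\Lambda$ and solve
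\[
h_t+(\Lambda h)_x=E^\top\Xi h,
\]
with the coefficients cut off away from $x_0$. Take $h(0)$ deterministic, of norm one, and supported in $G\cap\{\eps\le|x-x_0|\le2\eps\}$. The propagation speed is at most $L|x-x_0|$. Hence the support never crosses $x_0$, and for small $\eps$ it remains in the interval
\[
I_\eps=G\cap\{|x-x_0|\le2e^{LT}\eps\}.
\]
Let $w_0=Eh(0)$, so that $\|w_0\|=1$. The difference $e=w-Eh$ satisfies
\[
e_t+(Ae)_x=-B_1^\top e+F,\qquad e(0)=0,\qquad F=(I-EE^\top)\Xi h .
\]
We can write $F=A\tilde F$ with $|\tilde F|\le C|h|$. The energy estimate gives $\|h(t)\|+\|e(t)\|\le C$.

Let $m(x)=\int_{-\infty}^x\one_{I_\eps}$, so that $0\le m\le C\eps$. For regular solutions, and hence by approximation for $e$,
\[
\frac d{dt}\int m\langle Ae,e\rangle\,dx=\int_{I_\eps}|Ae|^2dx+2\int m\langle Ae,F-B_1^\top e\rangle\,dx .
\]
It follows that $\int_0^T\int_{I_\eps}|Ae|^2\le C\eps$, and therefore
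\[
\int_0^T\!\!\int|\langle F,e\rangle|\le\int_0^T\!\!\int_{I_\eps}|\tilde F|\,|Ae|\le C\sqrt\eps .
\]
A second use of the energy estimate gives $\|e(T)\|^2\le C\sqrt\eps$. Since $w(T)=e(T)$ outside $G$, inequality \eqref{leak} fails as $\eps\to0$.
\end{proof}

\end{document}
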